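# Particle Computation in Narrow Workspaces: PSPACE-Completeness with Two and Three Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unit-size particles that slide among fixed obstacles under a global signal, each moving as far as it can in the commanded direction. Becker, Demaine, Fekete, Lonsford, and Morris-Wright showed that it is NP-hard to decide whether some particle can reach a given cell. This problem and the reconfiguration problem are now known to be PSPACE-complete, even without holes. The known reductions use workspaces that grow in both dimensions.

We show that one unbounded dimension suffices. Deciding whether one configuration can be transformed into another is PSPACE-complete in hole-free workspaces with **two rows**, for labeled and for unlabeled particles. This is best possible, because one row is trivial. Deciding whether some particle can reach a given cell is PSPACE-complete in hole-free workspaces with **three rows**. For that problem, the case of two rows remains open.

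## 1 Introduction

Particles that are too small to steer themselves can still be moved by an external field. All of them then receive the same command, so any useful control has to come from the obstacles. Becker et al. [1] showed that obstacles also make planning intractable, and conjectured that it is PSPACE-complete. The conjecture was confirmed in [3], and recently for workspaces without holes in [5].

Many environments of interest, such as vessels and microfluidic channels, are long and thin. There is no room in them to route wires around each other or to stack gadgets. This suggests two questions.

1. How many rows does it take to make rearranging a swarm hard?
2. How many rows does it take to make delivering a particle to a given cell hard?

We answer the first question exactly and the second up to one row. All results concern $1\times1$ particles that move maximally.

**Theorem 1.** *GlobalControl-ManyParticles is PSPACE-complete in simple workspaces with two rows, both for labeled and for unlabeled particles.*

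**Theorem 2.** *Occupancy is PSPACE-complete in simple workspaces with three rows.*

Theorem 2 strengthens the main hardness theorem of [1] and its successors in [3, 5]. Theorem 1 concerns the problem as it is defined in [1], with a goal for every particle.

The idea is to move the second dimension out of the workspace and into the command sequence. A suitable two-row workspace acts as a chain of bins whose contents depend linearly on two counters, as long as no bin runs dry. We view the counters as a point in the plane. Each bin runs dry along a line, and we choose these lines so that visiting a particular point acts on a prescribed set of bins, however far apart they are.

After definitions (Section 2) and related work (Section 3), we prove hardness of an auxiliary puzzle (Section 4) and introduce chains (Section 5). Sections 6 and 7 prove the two theorems.

## 2 Problem Definition

We use the model of [1].

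1. A *workspace* is a rectangular grid, given explicitly and surrounded by obstacles. Each cell is free or an obstacle. The workspace is *simple* if its free cells form a connected region without holes. Rows are counted without the surrounding wall.
2. Each particle occupies one free cell, and no two share a cell.
3. A move $u$, $d$, $\ell$, or $r$ slides all particles up, down, left, or right until none can advance.

**GlobalControl-ManyParticles** asks whether some move sequence transforms a given start configuration into a given goal configuration. **Occupancy** asks whether some move sequence brings any particle to a given goal cell.

Both problems are in PSPACE: guess the moves one at a time and apply Savitch's theorem. With one row, at most three configurations are reachable, so both are trivial.

As observed in [1], the first of two consecutive moves along the same axis can be deleted without changing the result. We may therefore assume that horizontal and vertical moves alternate.

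## 3 Related Work

**Complexity of global control.** Besides NP-hardness of Occupancy, Becker et al. [1] proved that finding a shortest sequence for labeled reconfiguration is PSPACE-complete. Balanza-Martinez et al. proved PSPACE-completeness of reconfiguration with one $2\times2$ particle [2], and then of reconfiguration and Occupancy with unit particles only [3]. Avila-Jimenez et al. [6] treat periodic command sequences in the presence of a domino.

**Restricted geometry.** For simple workspaces, Fekete et al. [4] proved NP-hardness. Fekete, Friemel, Reinhardt, and Scheffer [5] then proved PSPACE-completeness, which is the closest earlier result. Their reduction stacks copies of a function gadget, so its height grows with the instance. We know of no earlier hardness result for maximal moves with a bounded number of rows. We borrow the final test of Theorem 2, in which all particles must avoid T-shaped traps and gather in one segment, from [5]. Testing by counting particles goes back to [1].

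**Monotone systems.** Our auxiliary puzzle is an intersection problem for order-preserving automata, a class studied by Ryzhikov and Shemyakov [9]. It obtains negation from deadlock, in the spirit of the simulation of Boolean networks by monotone ones due to Melliti et al. [10].

## 4 Tracks

A *track puzzle* has a set of colors, divided into *α-colors* and *β-colors*. A *track* is a row of two or three colored cells in which the two kinds alternate. Every track carries one token. *Firing* a color $c$ to the left or right, written $c^\leftarrow$ or $c^\rightarrow$, moves every token on a cell of color $c$ one step in that direction. A firing is *legal* if no token leaves its track.

**Theorem 3.** *It is PSPACE-hard to decide whether legal firings transform one given placement of the tokens into another.*

**Proof.** We reduce from Monotone NAE 3-SAT Reconfiguration, which is PSPACE-complete [7, Theorem 2.2]. An instance consists of triples of Boolean variables. A *solution* is an assignment under which every triple contains a 0 and a 1. The question is whether two given solutions $s,t$ are connected by flipping one variable at a time, passing only through solutions.

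We assume that every variable occurs in a triple. Every assignment between two comparable solutions is a solution, so comparable solutions are connected.

*Construction.* There is a β-color $q$, the *clock*, and a β-color $x$ for every variable $x$. For every triple $(x_0,x_1,x_2)$ and every $i\in\mathbb Z_3$, we add fresh α-colors $a_i,b_i$ and fresh β-colors $\hat a_i,\hat b_i$. We also add four *links*
$$(\hat a_i,a_i),\quad(a_i,x_i),\quad(x_i,b_i),\quad(b_i,\hat b_i)$$
and four *gates*
$$(q,a_i,q),\quad(q,a_i,\hat a_{i-1}),\quad(q,b_i,q),\quad(\hat b_{i-1},b_i,q).$$
These four links and their colors *belong to* $x_i$.

For an assignment $y$, the placement $\pi_y$ has every gate token in the middle. A link token is on the right if its variable is 1 under $y$, and on the left otherwise. We ask whether $\pi_t$ is reachable from $\pi_s$.

Reversing all tracks and exchanging the letters $a$ and $b$ maps the puzzle to itself. It maps $\pi_y$ to the placement of the complementary assignment.

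*From flips to firings.* By this symmetry, it suffices to get from $\pi_y$ to $\pi_{y'}$ for solutions $y\le y'$. Call a variable *low* if it is 0 under $y$, and *staying* if it is also 0 under $y'$. Shift the indices of each triple cyclically so that $x_0$ is not low. Carry out each of the following steps for all triples before starting the next.

1. Fire $b_i^\rightarrow$ for every low $x_i$. This moves the tokens of $(b_i,\hat b_i)$ and of the two gates centered at $b_i$ to the right.
2. Fire $x^\rightarrow$ for every low $x$. This moves the tokens of the links $(x,b_i)$ to the right.
3. For $i=1,2$ in this order, if $x_i$ is low, fire $a_i^\rightarrow$ and then $\hat a_i^\rightarrow$. The first firing moves the tokens of $(a_i,x_i)$ and of the two gates centered at $a_i$. The second moves only the token of $(\hat a_i,a_i)$, because $a_{i+1}$ has not been fired. Now all link tokens are on the right.
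4. For $i=2,1,0$ in this order, fire $\hat a_i^\leftarrow$, and then $a_i^\leftarrow$ if $x_i$ is staying. The first firing leaves the token of $(q,a_{i+1},\hat a_i)$ in the middle. The second moves only the token of $(\hat a_i,a_i)$, because both gates centered at $a_i$ still have their tokens on the right.
5. Fire $x^\leftarrow$ for every staying $x$. This moves the tokens of the links $(a_i,x)$ to the left.
6. Fire $b_i^\leftarrow$ and then $\hat b_i^\leftarrow$ for every staying $x_i$. This moves the tokens of $(x_i,b_i)$ and $(b_i,\hat b_i)$ to the left.
7. Fire $q^\leftarrow$. This returns the remaining gate tokens to the middle.

No other tokens move, so all firings are legal and the result is $\pi_{y'}$.

*From firings to flips.* Fix a legal sequence from $\pi_s$ to $\pi_t$. At any time, let $v(c)=0$ if the next firing of $c$ is to the right, and $v(c)=1$ if it is to the left. If $c$ is never fired again, let $v(c)$ be the value under $t$ of the variable to which $c$ belongs, with $v(q)=0$ for the clock. The value of a color changes only when it is fired. Moreover:

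> (∗) If a token is on the leftmost cell of its track, the color of that cell has value 0. If it is on the rightmost cell, the color has value 1.

If the color is fired again, this follows from legality. Otherwise the token is already in its final position, and it follows from the definition of $\pi_t$. In particular, $v(c)\le v(c')$ for every link $(c,c')$.

A *tick* is the start, the end, or a time directly after a firing of $q$. At a tick, no token is on color $q$.

We claim that at a tick every triple has some $v(a_i)=1$. Suppose not. Then all $v(\hat a_i)$ are 0 as well, so by (∗) the three gates $(q,a_i,\hat a_{i-1})$ have their tokens in the middle. Since $t$ is a solution, one of $a_0,a_1,a_2$ is fired later. Let $a_i$ be the first. It is fired to the right and puts a token on $\hat a_{i-1}$. Directly afterwards, $v(a_{i-1})\ge v(\hat a_{i-1})=1$, although $a_{i-1}$ has not been fired since the tick. This contradiction proves the claim. Symmetrically, every triple has some $v(b_i)=0$.

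At a tick, let $y(x)$ be the maximum of $v(a_i)$ over all occurrences of $x$. The links give $y(x)\le v(x)\le v(b_i)$ for every occurrence. By the claim, $y$ is a solution.

Now consider two consecutive ticks, and suppose $v(q)=1$ at the first. A color $a_i$ of value 1 cannot be fired between them, because its first firing would put the token of $(q,a_i,q)$ on the left cell, contradicting (∗). Hence $y$ does not decrease. If $v(q)=0$, the same argument shows that $y$ does not increase. So consecutive ticks give comparable solutions.

At the start, (∗) for the links $(a_i,x_i)$ gives $y\le s$. At the end, $y=t$. Therefore $s$ and $t$ are connected. ∎

## 5 Chains

A *chain* consists of *bins* indexed by consecutive integers. Bins $j-1$ and $j$ are joined by *valve* $j$, which has a positive integer *width* $w_j$. A *state* assigns a content $g_j\in\mathbb Z_{\ge0}$ to each bin. There are four operations.

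| Operation | Active valves | Direction | Moves |
|---|---|---|---|
| $\alpha^+$ | odd $j$ | left | $\langle\ell,u\rangle$ |
| $\alpha^-$ | odd $j$ | right | $\langle r,d\rangle$ |
| $\beta^+$ | even $j$ | left | $\langle\ell,d\rangle$ |
| $\beta^-$ | even $j$ | right | $\langle r,u\rangle$ |

Each active valve transfers $w_j$ units in the given direction, from its *source* bin to its *receiver*. If the source holds fewer than $w_j$ units, the valve transfers all of them and is called *short*. Active valves involve disjoint pairs of bins.

Throughout, $N$ is the total content and $w_{\max}$ is the largest width.

### 5.1 A Workspace with Two Rows

**Lemma 4.** *Reachability between two states of a chain with equal totals reduces to GlobalControl-ManyParticles in a simple workspace with two rows, labeled or unlabeled. The reduction takes time polynomial in $N$, $w_{\max}$, and the number of bins.*

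**Proof.** Represent bin $j$ by a horizontal *segment* of $\Lambda=2(N+w_{\max})+8$ free cells. It lies in the top row for even $j$ and in the bottom row for odd $j$. The last $w_j$ columns of segment $j-1$ are the first $w_j$ columns of segment $j$; we call them *overlap* $j$. All other cells are obstacles. Segments in the same row do not touch, and the workspace is simple.

Encode a state by packing $g_j$ particles at the left end of segment $j$. Label the particles in order, first by segment and then by column.

After a horizontal move, the particles of a segment are packed at one end and do not reach the overlap at its other end. Thus, after $r$, overlap $j$ contains exactly $\min(w_j,g_{j-1})$ particles, all in segment $j-1$. A subsequent $d$ transfers them if $j$ is odd, and a subsequent $u$ transfers them if $j$ is even. The case of $\ell$ is symmetric. So the move pairs in the table perform the four operations, and they preserve the order of the particles.

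Encoded states are unchanged by $\ell$. Any move sequence between two of them can therefore be assumed to start with a horizontal move, to alternate, and to end with $\ell$. Such a sequence is a list of operations followed by $\ell$. ∎

### 5.2 A Workspace with Three Rows

A third row allows us to limit the contents. Some bins other than the leftmost may be given a *capacity* $\kappa_j$, which must exceed the width of each valve at that bin by at least 2. A run is *safe* if no bin ever exceeds its capacity.

**Lemma 5.** *Deciding whether a safe run brings all content into the leftmost bin reduces to Occupancy in a simple workspace with three rows. The reduction takes time polynomial in $N$, $w_{\max}$, and the number of bins.*

**Proof.** Ignore capacities of $N$ or more. Insert a middle row into the previous workspace, free exactly in the overlaps. The move pairs act as before.

For each capacity $\kappa_j$, take the $(\kappa_j+1)$-st column from each end of segment $j$. In each of these two columns, free the middle cell to form a *shaft*. In the opposite outer row, free the three cells centered on that column to form a *trap*. For widths 2 and capacity 4, the pattern is as follows, with `#` denoting an obstacle.

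```
####..................####
####..##.########.##..####
......#...######...#......
```

The lower bound on $\kappa_j$ keeps shafts and traps apart from the overlaps and the neighboring segments. The pieces are attached in a tree-like fashion, so the workspace is simple.

The goal is the $N$-th cell from the left in the leftmost segment. No other cell in its column is free. It can become occupied only by a move $\ell$ with all $N$ particles in that segment.

In a safe run, no horizontal move leaves a particle in the column of a shaft. A safe run that collects everything, followed by $\ell$, therefore occupies the goal.

Conversely, take an alternating sequence that starts with a horizontal move and ends when the goal is first occupied. Suppose a particle enters a trap. After the next horizontal move, and after every later one, an end cell of the trap is occupied. A particle there cannot move vertically. So the trap is never empty again, which is impossible.

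Hence no particle enters a trap, and the sequence performs a run that collects everything. Suppose bin $j$ exceeds its capacity during this run. Consider the next operation in which it is a source; there is one, because the bin ends up empty. The horizontal move of that operation puts a particle in the column of a shaft, and the vertical move sends it into the trap. Thus the run is safe. ∎

## 6 Two Rows

We now simulate the puzzle of Theorem 3 by a chain. Number its colors $1,\dots,k$.

### 6.1 Construction

**Bins.** The bins are $0,\dots,m$, with $m$ odd. There are three types.

- Each track is represented by consecutive *track bins*, one per cell, in order.
- Each color has two *guards*. Bins $0$ and $m$ are also guards.
- Any two consecutive items, meaning tracks or guards, are separated by one or two *spacers*.

We choose the number of spacers so that track bins and guards of α-colors have odd indices, and those of β-colors have even indices.

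**Widths.** For $0<j<m$, let
$$\delta_j=\begin{cases}8c&\text{for a track bin of color }c,\\ 8c-2\text{ and }8c+2&\text{for the two guards of }c,\\ 2&\text{for a spacer.}\end{cases}$$
Set $W=80k^2m$, $w_m=W$, and $w_j=w_{j+1}+\delta_j$. The widths are even and decreasing, and $W\le w_j\le W+10km\le2W$.

**The head.** The *head* is a point $\mathbf p=(\alpha,\beta)\in\mathbb Z^2$ that starts at $(1,1)$. Operation $\alpha^\pm$ changes $\alpha$ by $\pm1$, and $\beta^\pm$ changes $\beta$ by $\pm1$. Define $\varphi_0=-w_1\alpha$, $\varphi_m=W\alpha$, and, for $0<j<m$,
$$\varphi_j=\begin{cases}w_j\alpha-w_{j+1}\beta=w_{j+1}(\alpha-\beta)+\delta_j\alpha&j\text{ odd},\\ w_j\beta-w_{j+1}\alpha=w_{j+1}(\beta-\alpha)+\delta_j\beta&j\text{ even}.\end{cases}$$
An operation without short valves leaves $g_j+\varphi_j(\mathbf p)$ unchanged. Also, $\sum_j\varphi_j=0$.

**Firing points.** Let
$$H=4k^2+2,\qquad h_c=H-4c^2,\qquad z_c=2WH+cW,\qquad L=z_k.$$
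Note that $2\le h_c<H<W$. The *firing point* $P_c$ is $(z_c,z_c-h_c)$ for an α-color and $(z_c-h_c,z_c)$ for a β-color.

**Contents.** The *nominal content* of bin $j$ is $\nu_j(\mathbf p)=K_j-\varphi_j(\mathbf p)$. Here
$$K_j=\begin{cases}\varphi_j(P_c)&\text{for a track bin of color }c,\\ \varphi_j(P_c)+2&\text{for a guard of }c,\\ 10WL&\text{for a spacer,}\end{cases}$$
and $K_0=2$, $K_m=WL+2$. Nominal contents are always even.

For a placement $\pi$, let $\tau_j=0$ if $j$ is a track bin without a token, and $\tau_j=1$ for all other bins. Define the state $g(\mathbf p,\pi)$ by
$$g_j=\nu_j(\mathbf p)-\tau_j .$$
A token is thus represented by one missing particle. The start and goal states are
$$g^s=g((1,1),\pi_s),\qquad g^t=g((0,0),\pi_t).$$
They have the same total and the same number of bins with odd content. All numbers are polynomial in $k$ and $m$.

### 6.2 Geometry of the Head

Let $D$ be the set of lattice points at which $\nu_j\ge2$ for every guard $j$. The guards will confine the head to $D$.

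The intended runs use a smaller set $R$. It consists of the staircase $(0,0),(1,0),(1,1),(2,1),\dots,(L,L)$ and, for each $c$, the lattice points of the triangle with corners $P_c$, $(z_c,z_c)$, and $(z_c-h_c,z_c-h_c)$.

**Lemma 6.**

*(a) $R\subseteq D$.*

*(b) On $D$, every spacer has $\nu_j\ge2$. Every track bin of color $c$ has $\nu_j\ge0$, with equality exactly at $P_c$.*

*(c) The set $R^\circ=R\setminus\{(0,0),(1,0),P_1,\dots,P_k\}$ is connected in the grid. Every $P_c$ can be entered from $R^\circ$ both by a leftward and by a rightward operation.*

**Proof.** For $0<j<m$, put $\sigma_j=\delta_jW/(8w_{j+1})$. Then
$$0\le\frac{\delta_j}8-\sigma_j\le\frac{10k}8\cdot\frac{10km}W<\frac14 .$$
So $\sigma_j$ lies in $(c-\frac12,c-\frac14]$ for the first guard of $c$, in $(c-\frac14,c]$ for a track bin of color $c$, and in $(c,c+\frac14]$ for the second guard.

(a) Every $\mathbf p\in R$ satisfies $|\alpha-\beta|\le h_i$ and $0\le\alpha,\beta\le z_i$ for some $i$. This settles guards $0$ and $m$. For a guard $j$ of color $c$, we get
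$$\varphi_j(\mathbf p)\le w_{j+1}h_i+\delta_jz_i=\text{const}-4w_{j+1}(i-\sigma_j)^2 .$$
Among integers $i$, the right side is largest at $i=c$, where it equals $\varphi_j(P_c)$.

(b) Let $j$ be a track bin of an α-color $c$; β-colors are symmetric. We have
$$\varphi_j/w_{j+1}=(\alpha-\beta)+8\sigma_j\alpha/W .$$
By the bounds on $\sigma$, this is a convex combination, with positive weights, of the corresponding functions for the two guards of $c$. On $D$, both of those functions are largest at $P_c$, and they are linearly independent. Hence $P_c$ is the unique maximizer of $\varphi_j$ on $D$.

For the spacers, we bound $D$. Guards $0$ and $m$ give $0\le\alpha\le L$. A guard of an α-color gives $\alpha-\beta\le H+L$, so $\beta\ge-2L$. A guard of a β-color $c$ excludes $\beta>2L$, since then both $\beta-\alpha>h_c$ and $\beta>z_c$. Thus $|\varphi_j|\le6WL$ on $D$.

(c) The triangles are disjoint because $W>H$. From any point of a triangle, decreasing the larger coordinate leads to the staircase without entering a firing point. For an α-color, the two neighbors of $P_c$ in its triangle lead to $P_c$ by $\alpha^+$ and $\beta^-$. For a β-color, they do so by $\beta^+$ and $\alpha^-$. ∎

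### 6.3 Simulation

Call a bin *odd-filled* if its content is odd. Losing odd-filled bins will be an irreversible failure.

**Lemma 7.** *No operation, in any state, increases the number of odd-filled bins. Suppose the state is $g(\mathbf p,\pi)$ with $\mathbf p\in D$, and an operation takes the head to $\mathbf p'$.*

*(i) If $\mathbf p'\in D$ is not a firing point, no valve is short and the new state is $g(\mathbf p',\pi)$.*

*(ii) If $\mathbf p'=P_c$, and firing $c$ in the direction of the operation is legal with result $\pi'$, the new state is $g(\mathbf p',\pi')$. Only valves between two track bins can be short.*

*(iii) In all other cases, the number of odd-filled bins decreases.*

**Proof.** A valve that is not short transfers an even amount. A short valve leaves its two bins with $0$ and their sum. Neither increases the number of odd-filled bins, and a short valve between two odd-filled bins decreases it.

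The sources of the operation are exactly the bins with $\nu_j(\mathbf p')<\nu_j(\mathbf p)$. The valve with source $j$ is short exactly if $\nu_j(\mathbf p')<\tau_j$.

If $\mathbf p'\notin D$, some guard has $\nu_j(\mathbf p')\le0<\nu_j(\mathbf p)$. It is the source of a short valve whose receiver is a spacer. Both bins are odd-filled, so their number decreases.

If $\mathbf p'\in D$, then by Lemma 6(b) a valve can be short only when $\mathbf p'=P_c$ for some $c$. In that case all track bins of color $c$ are sources, and the short valves are those whose source carries a token. Each is short by exactly one unit, so the missing unit passes to the receiver.

If some such receiver is a spacer, the firing is illegal and two odd-filled bins are lost. Otherwise every token on color $c$ has moved one step along its track, in the direction of the operation. ∎

**Lemma 8.** *The state $g^t$ is reachable from $g^s$ if and only if $\pi_t$ is reachable from $\pi_s$.*

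**Proof.** A run from $g^s$ to $g^t$ cannot lose an odd-filled bin. By Lemma 7, it ends in a state $g(\mathbf p,\pi)$ with $\pi$ reachable from $\pi_s$. The parities of the track bins show that $\pi=\pi_t$.

Conversely, take a legal firing sequence. For each firing of a color $c$, walk within $R^\circ$ to a neighbor of $P_c$ from which $P_c$ is entered in the required direction. Step onto $P_c$ and step back. At the end, walk within $R^\circ$ to $(1,1)$, and then to $(1,0)$ and $(0,0)$. By Lemmas 6 and 7, this run ends in $g^t$. We call it a *standard run*. ∎

Theorem 1 follows from Theorem 3 and Lemmas 8 and 4.

The bound on the sequence length in the next statement is given in binary.

**Corollary 9.** *In simple workspaces with two rows, it is PSPACE-complete to decide whether a given labeled configuration can be reached within a given number of moves.*

**Proof.** For hardness, take an upper bound on the number of configurations as the limit. For membership, add a move counter to the algorithm of Section 2. ∎

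## 7 Three Rows

It remains to replace the exact goal state by a single goal cell. We use capacities for two purposes: to recognize $g^t$, and to force the head to a position where this test takes place.

### 7.1 Recognizing the Goal State

Give the bins $1,\dots,m$ the capacities
$$\kappa_j=\begin{cases}g^t_j&j\text{ odd},\\ g^t_j+w_{j+1}&j\text{ even}.\end{cases}$$
Each is at least $K_j-1\ge2W+2$, as Lemma 5 requires.

**Lemma 10.** *Standard runs are safe.*

**Proof.** The points $(1,0)$ and $(0,0)$ are visited only at the end, with placement $\pi_t$. There the capacities hold by definition.

At every other point of $R$, we claim that $\varphi_j>0$ for odd $j$ and $\varphi_j>-w_{j+1}$ for even $j\ge2$. On the staircase this follows from $\beta\ge1$ and $\alpha-\beta\in\{0,1\}$. In the triangles, both coordinates exceed $2WH$ and $|\alpha-\beta|<H$, so $\varphi_j>0$.

Since $g_j\le K_j-\varphi_j$ and $g_j^t\ge K_j-1$, we obtain $g_j\le\kappa_j$. ∎

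### 7.2 The Latch

Let $M=\sum_{j=0}^m g^s_j$, $\Gamma=\sum_{j=1}^m\kappa_j$, $A=mM+4L$, and $U=2A$. Extend the chain to the left by five bins, using the widths
$$(w_{-4},w_{-3},w_{-2},w_{-1},w_0)=(1,\,U,\,2U,\,4U,\,1).$$
The table gives their contents as functions of the head, valid as long as none of the new valves has been short. The initial contents are the values at $(1,1)$.

| Bin | Content | Capacity |
|---|---|---|
| $-5$ (collector) | $A+\beta$ | none |
| $-4$ (latch) | $U(\alpha-1)+A-\beta$ | none |
| $-3$ | $U(3A+2\beta-\alpha)$ | $U(4A-1)-1$ |
| $-2$ | $U(3A+4\alpha-2\beta)$ | $U(5A+3)$ |
| $-1$ (supply) | $4U(A-\alpha)+A+\beta$ | none |

Bins $1,\dots,m$ start as in $g^s$. Bin $0$ has no capacity and now starts with $\Gamma+w_1+2A$ units.

All five expressions are nonnegative on the box $B=[1,A]\times[-A,A]$. Moreover, while a run is safe and has kept $\beta\le A$, bin $0$ holds more than $w_1$ units. This is because bins $0,\dots,m$ have lost less than $A$ units through valve $0$, and bins $1,\dots,m$ hold at most $\Gamma$.

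Consequently, the table is valid as long as a safe run keeps the head in $B$. The two new capacities then say
$$2\beta-\alpha\le A-2\qquad\text{and}\qquad\beta\ge2\alpha-A-1.\tag{1}$$
These inequalities form a wedge that stops the head just before it can drain the supply. The only way through is to empty the latch first.

**Lemma 11.** *A safe run of the extended chain can bring all content into the collector if and only if $g^t$ is reachable from $g^s$ in the original chain.*

**Proof.** *Only if.* Consider a safe run that collects everything. We first show that, as long as $\alpha$ has stayed positive, the head lies in
$$B'=[1,A-1]\times[1-A,A-2].$$
It starts there. A step from $B'$ that keeps $\alpha$ positive ends in $B$, so (1) holds after it. If $\alpha\le A-1$, then (1) puts the head in $B'$ again. If $\alpha=A$, then $\beta\le A-2$ was unchanged by the step, which contradicts the second inequality.

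On $B'$ the supply is not empty. Hence the run must reach $\alpha=0$. Consider the first time it does so, necessarily by an operation $\alpha^-$.

Up to and including this operation, valve $1$ has never been short in the rightward direction, because bin $0$ held more than $w_1$ units. Bins $1,\dots,m$ therefore hold at least
$$w_1+\sum_{j\ge1}g^s_j=\sum_{j\ge1}g^t_j$$
units. Here we used $g^s_0=w_1+1$ and $g^t_0=1$. Equality holds only if valve $1$ has never been short at all.

On the other hand, each odd $j\ge1$ has $g_j\le\kappa_j=g^t_j$. Each even $j\ge2$ has just been a source, so $g_j\le\kappa_j-w_{j+1}=g^t_j$. It follows that $g_j=g^t_j$ for all $j\ge1$, and that valve $1$ has never been short.

Apply the same operations to the original chain. By induction, bin $0$ holds $1+w_1\alpha$ units throughout, and the other bins behave exactly as in the extended chain. This run ends in $g^t$.

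*If.* By Lemma 8 there is a standard run. We proceed in three phases.

*Phase 1: emptying the latch.* Perform the standard run. By Lemma 7, valve $1$ is never short in it, so bins $1,\dots,m$ behave as in the original chain. They are safe by Lemma 10. Before the last operation, the head stays in $[1,L]\times[0,L]$, where (1) holds.

The last operation leads from $(1,0)$ to $(0,0)$. The latch holds only $A$ units at this point, so valve $-3$ transfers $A$ instead of $2A$. From now on the latch holds $A$ more than the table says, and bin $-3$ holds $A$ less.

*Phase 2: passing the wedge.* Alternate $\alpha^+$ and $\beta^+$, starting with $\alpha^+$, until the head reaches $(A,A-1)$. The corrected expressions remain nonnegative, so they remain valid. Along this staircase, $2\beta-\alpha\le A-1$ and $4\alpha-2\beta\le2A+2$. Thus bin $-3$ holds at most $U(4A-1)-A$ units and bin $-2$ holds at most $U(5A+2)$. Both are within capacity.

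Now consider a bin $j$ with $1\le j\le m$. The first $\alpha^+$ raises it to at most $g^t_j+w_{j+1}=\kappa_j$ if $j$ is even, and does not raise it if $j$ is odd. Every later gain is at most $w_{j+1}<w_j$. It directly follows an operation in which the bin gave away $w_j$ units or all it had. Hence these bins remain safe.

Each pair of operations decreases $\sum_{j\ge1}jg_j$ unless this sum is zero. The sum starts at no more than $mM\le A-1$. So bins $1,\dots,m$ are empty at the end of the phase. The supply then holds $2A-1<U$ units.

*Phase 3: collecting.* Repeat $\alpha^+,\alpha^+,\beta^+$. Bins $1,\dots,m$ stay empty. In each round, bin $-3$ gives away $2U$ units or all it has, and then gains at most $2U$.

In the first round, bin $-2$ gains fewer than $U$ units, which empties the supply and respects the capacity. Afterwards the supply receives at most one unit per round. So bin $-2$ gains at most one unit per round, directly after giving away $2U$ units or all it had.

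The run is therefore safe. All its remaining operations move content to the left, so everything eventually reaches the collector. ∎

All widths and contents are polynomial in the size of the formula. Theorem 2 now follows from Theorem 3 and Lemmas 8, 11, and 5.

**Corollary 12.** *In simple workspaces with three rows, it is PSPACE-complete to decide whether a specified particle can reach a given cell, and whether a given cell can be vacated.*

**Proof.** Membership is as in Section 2. Safe runs preserve the order of the particles, so in Lemma 5 the goal can be occupied exactly if the last particle can reach it. For the second problem, exchange occupied and empty free cells. Empty cells move as particles do under the opposite command, a duality also used in [8]. ∎

## 8 Conclusion

Two rows already make reconfiguration under global control PSPACE-complete, and three rows do the same for delivering a particle to a given cell. Both reductions need only unit particles and no holes.

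We have not determined the complexity of Occupancy with two rows. Our three-row proof depends on traps whose end cells are shielded from the segment that feeds them, and this uses the middle row. Our segments also have polynomial length. It would be interesting to know whether hardness persists in a constant number of rows when every particle can slide only a constant distance per move.
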